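\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\areg}{\text{avg-regret}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{The minimax regret of bandits with concave rewards and convex knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with concave rewards and convex knapsacks (BwCR), each of $m$ arms produces random vectors in $[0,1]^d$, and the average of $T$ outcomes should maximize a concave function subject to a convex constraint. For the $L_q$ norm, Agrawal and Devanur bounded the regret in both objective and constraint by $O(\|\mathbf 1_d\|\sqrt{m\log(mTd/\delta)/T})$ with probability $1-\delta$. We show that the minimax rate is
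\[
\Theta\Big(\|\mathbf 1_d\|\sqrt{\big(m\log(1/\delta)+\kappa_q\big)/T}\Big),\qquad \kappa_q=\min\{q,\ln(ed)\},
\]
with absolute constants, whenever $T\ge m(\kappa_q^5+\ln(1/\delta))$. The logarithms of $m$ and $T$ disappear, and the logarithm of $d$ is added to the number of arms instead of multiplying it. No Slater condition is needed. The upper bound extends to every norm, and it also improves the earlier bound at shorter horizons.
\end{abstract}

\section{Introduction}

The BwCR model of Agrawal and Devanur \cite{AD} extends the multi-armed bandit (MAB) problem to goals that depend on the whole sequence of decisions. A pull produces a $d$-dimensional vector. The average of these vectors must be close to a convex set and must nearly maximize a concave function over that set. Budgets, covering requirements and fairness objectives all take this form.

The main theorem of \cite{AD} analyzes a UCB algorithm that keeps a confidence interval for every arm, coordinate and time. Its regret contains the product $m\log(mTd/\delta)$. The evident obstacles are smaller. Finding a good arm accounts for $m\log(1/\delta)$, and the fluctuations of an average in $d$ coordinates account for at most $\log d$. This leaves open whether each arm has to pay for the dimension, and whether constraints force a logarithm of the horizon.

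We answer both questions in the negative, apart from a lower-order term. Up to a constant factor, the regret of BwCR is the regret of scalar MAB plus the sampling error of a single arm.

Our algorithm is again optimistic, but it estimates the arms sharply in only one direction at a time. This direction points along the error that optimism has accumulated so far, so that later errors do not add to it. Since the direction depends on the data, ordinary confidence bounds do not apply to it. We construct bounds that are valid along an adaptively chosen path of directions, with a width that depends on how much the path moves. We then give a rule for choosing directions whose guarantee has a negative term proportional to the same movement. The two terms cancel.

\section{Preliminaries and main results}

\subsection{Bandits with concave rewards and convex knapsacks (BwCR)}

We are given a norm $\|\cdot\|$ on $\mathbb R^d$ and a compact convex set $\cX$ on which $\|x\|\le\rho$. We are also given a closed convex set $S$, a concave $L$-Lipschitz function $f$ on $\cX$, a horizon $T$ and $\delta\in(0,1)$. Each pull of arm $i\in\{1,\dots,m\}$ reveals an independent sample from an unknown distribution on $\cX$ with mean $V_i$. Let $V$ be the matrix with columns $V_i$.

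We assume that $Vp\in S$ for some $p$ in the simplex $\Delta_m$, and let $p^*$ maximize $f(Vp)$ among such $p$. With $\bar v$ the average of the $T$ outcomes, define
\[
\areg_1(T)=f(Vp^*)-f(\bar v),\qquad \areg_2(T)=\min_{x\in S}\|\bar v-x\|,
\]
and $\cR(T)=\max\{\areg_1(T)/L,\ \areg_2(T)\}$. The benchmark $f(Vp^*)$ is the one used in the analysis of \cite{AD}, where it is shown to dominate the best dynamic policy. The setting of \cite{AD} is $\cX=[0,1]^d$ with an $L_q$ norm, so that $\rho=\|\mathbf 1_d\|$.

Let $\Theta$ be the unit ball of the dual norm $\|\cdot\|_*$. The norm enters our bounds through one number.

\begin{assumption}\label{as:kappa}
We know an integer $\kappa\ge1$ and a continuous function $\psi:\Theta\to[0,\kappa]$ that is $1$-strongly convex with respect to $\|\cdot\|_*$.
\end{assumption}

By John's theorem, every norm satisfies this with $\kappa\le d$. In the setting of \cite{AD} we may take $\kappa=O(\kappa_q)$, where $\kappa_q=\min\{q,\ln(ed)\}$.
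\begin{itemize}
\item For $q\ge2$, let $q_0=\min\{q,\max\{2,\ln d\}\}$ and let $q_0'$ be its conjugate exponent. Take $\psi(\theta)=\frac12e^2(q_0-1)\|\theta\|_{q_0'}^2$. This works because $\frac12\|\cdot\|_{q_0'}^2$ is $(q_0'-1)$-strongly convex for $\|\cdot\|_{q_0'}$ \cite{SS}, and $\|\theta\|_{q_0'}\le\|\theta\|_*\le e\|\theta\|_{q_0'}$.
\item For $q<2$, work with the larger norm $d^{1/q-1/2}\|\cdot\|_2$. On the cube it has the same $\rho$, and it has $\kappa=1$.
\end{itemize}

\subsection{Summary of results}

Throughout, $\gamma=\ln(e/\delta)$. Our main result, Theorem \ref{th:main}, is an algorithm that with probability $1-\delta$ has
\[
\cR(T)=O\bigg(\rho\,\min\bigg\{\sqrt{\frac{m\gamma+\kappa}{T}}+\frac{m\kappa^{5/2}}{T},\ \sqrt{\frac{m(\gamma+\kappa)}{T}}\bigg\}\bigg).
\]
The second expression removes $\log m$ and $\log T$ from the bound of \cite{AD} at every horizon. The first also separates the arms from the dimension. Together with the lower bound in Theorem \ref{th:lower}, it gives the following.

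\begin{corollary}\label{cor}
Let $\cX=[0,1]^d$ with the $L_q$ norm, $1\le q\le\infty$. Suppose $\delta<1/64$ and $T\ge m(\kappa_q^5+\ln(1/\delta))$. The best bound on $\cR(T)$ that an algorithm can guarantee with probability $1-\delta$ on all instances is, up to absolute constants,
\[
\|\mathbf 1_d\|\sqrt{\frac{m\ln(1/\delta)+\kappa_q}{T}}.
\]
\end{corollary}

For fixed finite $q$, the condition on $T$ only asks for a constant times $m\ln(1/\delta)$ rounds, which any nontrivial guarantee needs. For $q=\infty$ it asks in addition for $\ln^5(ed)$ rounds per arm. We do not determine the rate for $T<m\kappa_q^5$, where our bounds can differ by a factor $O(\sqrt{\kappa_q})$.

\subsection{Related work}

The closest work is \cite{AD}, which generalized bandits with knapsacks \cite{BKS}. We keep its plan of solving an optimistic program and then bounding the total gap between optimistic and actual outcomes. That paper also chooses directions by online learning, following the reduction from Blackwell approachability in \cite{ABH}. There the directions save computation. Here they reduce the estimation error. Our dependence of the confidence level on the sample size is taken from MOSS \cite{AB}, which removes the logarithm for scalar MAB.

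Much of the later work on general constraints is Lagrangian. It adds the regrets of a primal and a dual learner, so it can separate arms from constraints. However, the main guarantee of Slivkins et al.\ \cite{SZSF} scales inversely with a Slater margin. Recent results without a margin retain logarithms of the horizon. Yu, Lee and Lee \cite{YLL} obtain cumulative regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ in online convex optimization. Ben Yahmed \cite{BY} obtains worst-case regret $O(\sqrt{T\log T})$ and violation $\tilde O(\sqrt T)$ in contextual bandits. For smooth objectives and constraints in an adversarial game, AmaniHamedani and Walton \cite{AW} obtain the average rate $O(\sqrt{\log T/T})$. We know of no earlier bound for general BwCR that matches Corollary \ref{cor}.

Our estimates use adaptive data analysis \cite{DFHPRR}, which Neel and Roth \cite{NR} applied to the bias of data collected by bandit algorithms. The fact we need is that $k$ adaptive queries of standard deviation $\sigma$ can be answered from $n$ samples with error about $\sigma k^{1/4}/\sqrt n$. It is due to Feldman and Steinke \cite{FS}, and we reprove a convenient version by their method. Tracking a quantity through its differences at several scales is a form of chaining. Woodruff and Zhou \cite{WZ} used it in robust streaming, and Attias et al.\ \cite{ACSS} combined it with differential privacy. Our contribution is to use such tracking for confidence bounds, and to couple it to a choice of directions that pays for its own movement.

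\subsection{Fenchel duality}

Let $G:\Theta\to\mathbb R$ be continuous and $\mu$-strongly convex with respect to $\|\cdot\|_*$, and let $G^*(y)=\max_{\theta\in\Theta}\{\theta\cdot y-G(\theta)\}$. It is standard \cite{SS} that $G^*$ is convex and differentiable, that $\nabla G^*(y)\in\Theta$ is the maximizer, and that
\begin{equation}\label{eq:smooth}
G^*(y+y')\le G^*(y)+\nabla G^*(y)\cdot y'+\|y'\|^2/(2\mu).
\end{equation}
The following well-known consequence is proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be martingale differences with $\|\xi_t\|\le2$, and let $x\ge0$. With probability at least $1-e^{-x}$, $\|\sum_t\xi_t\|\le4\sqrt{n(\kappa+x)}$.
\end{lemma}

\subsection{Notations}

The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_0,C_1,C_2$ are fixed. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. In the proof of the upper bound we rescale so that $\rho=1$. We also assume $T\ge10m$, since $\cR(T)\le2$ always holds.

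\section{Applications}

\paragraph{Packing and covering.} Suppose each pull gives a reward and contributes to $d-1$ packing or covering constraints, with all quantities in $[0,1]$. Take the $L_\infty$ norm and $T\ge m\ln^5(ed)$. Then the cumulative regret and the largest cumulative violation are $O(\sqrt{T(m\gamma+\log d)})$, even if the constraints can only be met with equality. At such horizons, up to $e^{m}$ constraints cost only a constant factor more than none.

\paragraph{Demographic mixtures in advertising.} One application in \cite{AD} asks that the clicks on an advertisement follow a desired mixture over $d$ groups. A pull yields at most one click, and it is natural to measure errors in the $L_1$ norm. Then $\rho=1$, and $\psi=\frac12\|\cdot\|_2^2$ gives $\kappa=d$. The theorem of \cite{AD} gives $O(d\sqrt{m\log(mTd/\delta)/T})$. For $T\ge md^5$ we obtain $O(\sqrt{(m\gamma+d)/T})$.

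\section{A UCB algorithm with a moving direction}

\subsection{The estimates}\label{sec:est}

Some pulls are made in pairs and stored. For $n=1,2,4,\dots$, the stored pairs of an arm numbered $n,\dots,2n-1$ form a \emph{block} $\beta$ of size $n_\beta=n$. The last complete block of an arm is its \emph{current} block. A block is \emph{opened} at the first step in which it is current, and its samples are not read before then.

The first members $y_1,\dots,y_n$ of the pairs are the \emph{public} half of the block, and the second members are the \emph{private} half. Define
\[
\gamma_n=\gamma+\ln_+\frac{T}{mn},\qquad A_\beta=\frac1n\sum_ly_l,\qquad \rad_\beta=4\sqrt{\frac{\kappa+\gamma_n}{n}},\qquad |\theta|_\beta^2=\frac1n\sum_l(\theta\cdot y_l)^2.
\]
The seminorm $|\cdot|_\beta$ is at most $1$ on $\Theta$.

A block of arm $i$ is given at most $K=\kappa^2+1$ directions $\theta\in\Theta$, one at a time. For each it returns an upper confidence bound $U_\beta$ on $\theta\cdot V_i$. Call a block \emph{refined} if $n\ge C_0\kappa^4$ and $\gamma_n\le\kappa$, and \emph{plain} otherwise. A plain block returns $U_\beta=\theta\cdot A_\beta+\rad_\beta$. Its \emph{width} is $w_\beta=\rad_\beta$, and we set $M_\beta=0$ for it.

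A refined block records how its directions move. Let $\bar s=\lceil\log_8K\rceil$. For each scale $1\le s<\bar s$ the block keeps an \emph{anchor} $a_{\beta,s}\in\Theta$, initially $0$. When a direction $\theta$ arrives, every anchor with $|\theta-a_{\beta,s}|_\beta>2^{-s}$ is moved to $\theta$. Let $J_{\beta,s}$ be the number of moves of anchor $s$ so far. The \emph{movement} and the width of the block are
\[
M_\beta=\sum_{1\le s<\bar s}s^{-2}4^{-s}J_{\beta,s},\qquad w_\beta=C_1\sqrt{\gamma_n/n}\,(1+M_\beta).
\]

The estimates have the following two properties.

\begin{lemma}\label{lem:block}
For suitable $C_0,C_1$, refined blocks can compute $U_\beta$ so that the following holds for every block of arm $i$ and size $n$. Suppose each direction is chosen using only the public half, the earlier outputs of the block, and independent randomness. Then there is a random variable $\zeta_\beta\ge0$ with $\Ex\zeta_\beta\le C_1e^{-\gamma_n}/\sqrt n$ such that
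\begin{enumerate}
\item $\|A_\beta-V_i\|\le\rad_\beta+\zeta_\beta$;
\item $-\zeta_\beta\le U_\beta-\theta\cdot V_i\le2w_\beta+\zeta_\beta$ for every direction $\theta$ given to the block, where $w_\beta$ is evaluated after the anchors have been updated for $\theta$.
\end{enumerate}
\end{lemma}

The construction and proof are in Appendix \ref{app:block}. The width of a refined block has no factor depending on $\kappa$ or $K$. The private half is used only to compute $U_\beta$.

\subsection{The algorithm}

The algorithm takes $\tau=\lfloor(T-2m)/3\rfloor$ steps, which are grouped into phases. Its parameters are
\[
R=\sqrt{T(m\gamma+\kappa)},\quad \mu=R/\kappa,\quad \lambda=12C_1,\quad \epsilon=35C_1\sqrt{m/T},\quad B=C_2\sqrt{mT(\kappa+\gamma)},
\]
where $C_2$ is fixed in \eqref{eq:sums} below. Let $\omega_\beta=\sqrt{n_\beta\gamma_{n_\beta}}$. For a refined block define
\[
Q_\beta(\theta)=\sum_{1\le s<\bar s}s^{-2}\big(3|\theta|_\beta^2-|\theta-a_{\beta,s}|_\beta^2\big),
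\]
and let $Q_\beta=0$ for a plain block. Each $Q_\beta$ is convex, and $|Q_\beta|\le7$ on $\Theta$. The algorithm keeps an accumulated error $X\in\mathbb R^d$ and chooses its directions by maximizing
\[
F(\theta)=\theta\cdot X-\mu\psi(\theta)-\lambda\sum_{\beta\text{ opened so far}}\omega_\beta Q_\beta(\theta).
\]
A block that is no longer current stays in this sum, with its anchors frozen. Below, a subscript $i$ on $A,\rad,U,w,\zeta$ refers to the current block of arm $i$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: UCB with a moving direction for BwCR}
\smallskip\hrule\smallskip
\noindent Pull every arm twice and store the pair. Set $X=0$ and $c_1=\dots=c_m=0$. For $t=1,\dots,\tau$:
\begin{enumerate}
\item If this step begins a phase, set $\theta=\arg\max_\Theta F$.
\item Open any newly current blocks. Give $\theta$ to each current block that has not received it in this phase.
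\item Let $(p_t,x_t)$ maximize $f(x)$ over $p\in\Delta_m$ and $x\in S\cap\cX$, subject to
\begin{equation}\label{eq:program}
\Big\|x-\sum_ip_iA_i\Big\|\le\sum_ip_i\rad_i+\epsilon,\qquad \theta\cdot x\le\sum_ip_iU_i+\epsilon.
\end{equation}
If this is infeasible, take any $(p_t,x_t)\in\Delta_m\times\cX$. Let $g_t=\sum_ip_{t,i}\rad_i+\epsilon$.
\item Pull an arm drawn from $p_t$, observe its outcome $z_t$, and add $x_t-z_t$ to $X$.
\item For each $i$, add $p_{t,i}$ to $c_i$. If $\lfloor c_i\rfloor$ increases, pull arm $i$ twice and store the pair.
\item End the phase if the sum of $g_t$ over its steps has reached $B/\kappa^2$.
\end{enumerate}
Make any remaining pulls arbitrarily.
\smallskip\hrule\medskip

The initialization and the loop use between $3\tau$ and $3\tau+2m\le T$ pulls. A block of arm $i$ and size $n$ is current while $2n-2\le c_i<4n-2$. Hence
\begin{equation}\label{eq:mass}
\sum_{t:\ \beta\text{ current}}p_{t,i}\le3n_\beta.
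\end{equation}
Each size occurs at most $m$ times among the opened blocks, and $\sum_\beta n_\beta\le T$. Sum over the dyadic sizes $n\le T/m$, and use $\sqrt n\le n\sqrt{m/T}$ for larger sizes. This gives
\[
\sum_\beta\sqrt{n_\beta\big(1+\ln_+(T/(mn_\beta))\big)}\le C\sqrt{mT}.
\]
Together with \eqref{eq:mass}, it shows that for a suitable $C_2$ every run satisfies
\begin{equation}\label{eq:sums}
\sum_\beta\sqrt{n_\beta}\le C\sqrt{mT},\qquad \sum_\beta\omega_\beta\le C\sqrt{mT\gamma}\le CR,\qquad \sum_tg_t\le B.
\end{equation}
In particular there are at most $K$ phases, so no block receives more than $K$ directions.

\subsection{The choice of directions}

Let $F_r$ be the function $F$ at the start of phase $r$, and let $\theta_r$ be its maximizer. Let $Y_r$ be the change in $X$ during the phase. The next lemma is deterministic, and it supplies the negative movement term.

\begin{lemma}\label{lem:steer}
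There are convex differentiable functions $H_r$, each determined at the start of phase $r$, such that
\begin{equation}\label{eq:H}
\begin{gathered}
H_r(0)=0,\qquad \nabla H_r(0)=\theta_r,\qquad \nabla H_r(y)\in\Theta,\\
H_r(y+y')\le H_r(y)+\nabla H_r(y)\cdot y'+\|y'\|^2/\mu,
\end{gathered}
\end{equation}
and such that at the end of the run
\[
\|X\|\le CR+\sum_rH_r(Y_r)-\frac\lambda2\sum_\beta\omega_\beta M_\beta.
\]
\end{lemma}

\begin{proof}
Fix $r$. Call a block old if it was opened before phase $r$, and new if it is opened during phase $r$. Define
\[
P_r(\theta)=2\lambda\sum_{\beta\text{ old, refined}}\omega_\beta\sum_{1\le s<\bar s}s^{-2}|\theta-\theta_r|_\beta^2,\qquad G_r(\theta)=F_r(\theta_r)-F_r(\theta)-P_r(\theta).
\]
The quadratic parts of $\lambda\sum_\beta\omega_\beta Q_\beta$ and $P_r$ agree. So $G_r$ is $\mu\psi$ plus an affine function, and it is $\mu$-strongly convex. Since $\nabla P_r(\theta_r)=0$, the directional derivatives of $G_r$ at $\theta_r$ equal those of $-F_r$. These are nonnegative in all feasible directions. Thus $\theta_r$ minimizes $G_r$, with value $0$. By \eqref{eq:smooth}, the function $H_r(y)=\frac12G_r^*(2y)$ satisfies \eqref{eq:H}.

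By convexity, for every decomposition $Y_r=y+y'$,
\begin{equation}\label{eq:split}
G_r^*(Y_r)\le H_r(y)+H_r(y').
\end{equation}
In particular $G_r^*(Y_r)\le H_r(Y_r)$.

During the phase, an anchor $a=a_{\beta,s}$ of an old block moves at most once, and only to $\theta_r$. If it moves, $-Q_\beta(\theta)$ changes by
\begin{align*}
s^{-2}\big(|\theta-\theta_r|_\beta^2-|\theta-a|_\beta^2\big)
&\le s^{-2}\big(2|\theta-\theta_r|_\beta^2-\tfrac12|\theta_r-a|_\beta^2\big)\\
&\le s^{-2}\big(2|\theta-\theta_r|_\beta^2-\tfrac124^{-s}\big).
\end{align*}
Here we used $|\theta_r-a|_\beta^2\le2|\theta-\theta_r|_\beta^2+2|\theta-a|_\beta^2$. A new block ends the phase with $-Q_\beta\le7$ and $M_\beta\le1$.

Let $\Delta_rM_\beta$ be the increase of $M_\beta$ in the phase, and let $F_{r+1}$ be $F$ at its end. For all $\theta\in\Theta$,
\[
F_{r+1}(\theta)\le F_r(\theta)+P_r(\theta)+\theta\cdot Y_r-\frac\lambda2\sum_\beta\omega_\beta\Delta_rM_\beta+8\lambda\sum_{\beta\text{ new}}\omega_\beta.
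\]
The first three terms equal $F_r(\theta_r)+\theta\cdot Y_r-G_r(\theta)$, which is at most $\max F_r+G_r^*(Y_r)$.

Maximize over $\theta$ and sum over the phases. Initially $\max F_1\le0$. At the end, $\max F\ge\|X\|-\mu\kappa-7\lambda\sum_\beta\omega_\beta$. Using $\mu\kappa=R$ and \eqref{eq:sums}, we obtain
\begin{equation}\label{eq:steer}
\|X\|\le CR+\sum_rG_r^*(Y_r)-\frac\lambda2\sum_\beta\omega_\beta M_\beta,
\end{equation}
which implies the claim.
\end{proof}

\subsection{The regret bound}

\begin{theorem}\label{th:main}
Under Assumption \ref{as:kappa}, with probability at least $1-\delta$, Algorithm 1 satisfies
\[
\cR(T)\le C\rho\,\min\bigg\{\sqrt{\frac{m\gamma+\kappa}{T}}+\frac{m\kappa^{5/2}}{T},\ \sqrt{\frac{m(\gamma+\kappa)}{T}}\bigg\},
\]
where $\gamma=\ln(e/\delta)$ and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $x_t-z_t=b_t+\xi_t$, where $b_t=x_t-Vp_t$ is the error due to optimism and $\xi_t=Vp_t-z_t$ is a martingale difference. Both have norm at most $2$.

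\emph{The good event.} The samples of a block are unread until it is opened. Conditionally on its being opened, and on everything read before then, they are therefore i.i.d., and Lemma \ref{lem:block} applies. Let $i(\beta)$ be the arm of block $\beta$, and let $Z=3\sum_\beta n_\beta\zeta_\beta$. Then
\[
\Ex\sum_\beta p^*_{i(\beta)}\zeta_\beta\le C_1\sum_{n=1,2,4,\dots}\frac{e^{-\gamma_n}}{\sqrt n}\le7C_1\delta\sqrt{\frac mT},\qquad
\Ex Z\le3C_1\delta\,\Ex\sum_\beta\sqrt{n_\beta}\le C\delta\sqrt{mT}.
\]
Let $r(t)$ be the phase of step $t$, and let $\Xi_t$ be the sum of $\xi_{t'}$ over the earlier steps of that phase. By Markov's inequality, Lemma \ref{lem:conc} and Azuma's inequality, each of the following fails with probability at most $\delta/5$:
\begin{enumerate}
\item[(a)] $\sum_\beta p^*_{i(\beta)}\zeta_\beta\le\epsilon$;
\item[(b)] $Z\le C\sqrt{mT}$;
\item[(c)] $\|\sum_t\xi_t\|\le C\sqrt{T(\kappa+\gamma)}$;
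\item[(d)] the sum over all stored pulls of outcome minus mean has norm at most $C\sqrt{T(\kappa+\gamma)}$;
\item[(e)] $\sum_t\nabla H_{r(t)}(\Xi_t)\cdot\xi_t\le C\sqrt{T\gamma}$.
\end{enumerate}
Assume from now on that all five hold.

\emph{Optimism.} By (a) and Lemma \ref{lem:block}, the pair $(p^*,Vp^*)$ satisfies \eqref{eq:program} at every step. Hence $x_t\in S$ and $f(x_t)\ge f(Vp^*)$. By convexity of $S$ and concavity of $f$, the same holds for $\bar x=\frac1\tau\sum_tx_t$. Thus $\cR(T)\le\|\bar v-\bar x\|$.

The number of stored pulls of arm $i$ is within $2$ of $2\sum_tp_{t,i}$, and $T-3\tau\le2m+2$. With (c) and (d) this gives
\begin{equation}\label{eq:reduce}
T\,\cR(T)\le3\Big\|\sum_tb_t\Big\|+C\sqrt{T(\kappa+\gamma)}+Cm.
\end{equation}

\emph{The second bound.} Let $\bar\zeta_t=\sum_ip_{t,i}\zeta_i$, so that $\sum_t\bar\zeta_t\le Z$ by \eqref{eq:mass}. The two constraints in \eqref{eq:program} and the two properties in Lemma \ref{lem:block} give
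\begin{equation}\label{eq:bias}
\|b_t\|\le2g_t+\bar\zeta_t,\qquad \theta_{r(t)}\cdot b_t\le2\sum_ip_{t,i}w_i+\bar\zeta_t+\epsilon.
\end{equation}
The first inequality yields $\|\sum_tb_t\|\le2B+Z$. With \eqref{eq:reduce}, this proves the second bound of the theorem.

\emph{The first bound.} Let $b^{(r)},\xi^{(r)},Z_r$ be the sums of $b_t,\xi_t,\bar\zeta_t$ over phase $r$, so that $Y_r=b^{(r)}+\xi^{(r)}$. Inequalities \eqref{eq:split} and \eqref{eq:steer} give
\begin{equation}\label{eq:X}
\|X\|\le CR+\sum_rH_r(\xi^{(r)})+\sum_rH_r(b^{(r)})-\frac\lambda2\sum_\beta\omega_\beta M_\beta.
\end{equation}
Apply \eqref{eq:H} to one $\xi_t$ at a time. By (e) and $R^2\ge T\kappa$,
\[
\sum_rH_r(\xi^{(r)})\le C\sqrt{T\gamma}+4T/\mu\le CR.
\]

Before the last step of a phase, the sum of $g_t$ over the phase is below $B/\kappa^2$. Hence $\|b^{(r)}\|\le2B/\kappa^2+2+Z_r$. Write $b^{(r)}=b'+b''$ with $\|b'\|\le2B/\kappa^2$ and $\|b''\|\le2+Z_r$. Since $H_r$ is $1$-Lipschitz, \eqref{eq:H} gives
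\[
H_r(b^{(r)})\le\theta_r\cdot b^{(r)}+\frac{4B^2}{\kappa^4\mu}+2(2+Z_r).
\]
There are at most $2\kappa^2$ phases, and $B^2/(\kappa^2\mu)=B^2/(\kappa R)\le CmT\gamma/R\le CR$. Using \eqref{eq:bias}, \eqref{eq:mass}, (b) and $\epsilon T\le CR$, we get
\[
\sum_rH_r(b^{(r)})\le6\sum_\beta n_\beta w_\beta+CR+8\kappa^2.
\]
Here $w_\beta$ is the final width of the block, which is also its largest.

It remains to bound $n_\beta w_\beta$. There are three cases.
\begin{itemize}
\item A refined block has $n_\beta w_\beta=C_1\omega_\beta(1+M_\beta)$.
\item A plain block with $\gamma_{n_\beta}>\kappa$ has $n_\beta w_\beta\le6\omega_\beta$.
\item Any other block has $n_\beta<C_0\kappa^4$ and $n_\beta w_\beta\le6\sqrt{\kappa n_\beta}$. These blocks contribute at most $C\kappa^{5/2}$ per arm.
\end{itemize}
Substituting in \eqref{eq:X} and using \eqref{eq:sums},
\[
\|X\|\le CR+Cm\kappa^{5/2}+\Big(6C_1-\frac\lambda2\Big)\sum_\beta\omega_\beta M_\beta.
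\]
The last term vanishes because $\lambda=12C_1$. Finally $\|\sum_tb_t\|\le\|X\|+\|\sum_t\xi_t\|$, so (c) and \eqref{eq:reduce} complete the proof.
\end{proof}

\subsection{Implementability}

Each step solves one convex program in $m+d$ variables. Each of the at most $\kappa^2+1$ phases maximizes a strongly concave function over $\Theta$. The estimates need only averages, Gaussian noise and medians. The algorithm does not use $L$ or the optimal value. We have assumed exact solutions of the convex programs, and have not optimized constants.

\section{A matching lower bound}

The lower bound combines two standard arguments, one for MAB \cite{LS} and one for binomial tails. We give the proof in Appendix \ref{app:lower}, since we need it for realized regret and for every $q$.

\begin{theorem}\label{th:lower}
Let $\cX=[0,1]^d$ with the $L_q$ norm, let $\delta<1/64$, and let $T\ge m\ln(1/\delta)+\kappa_q$. For every algorithm there is an instance on which, with probability greater than $\delta$,
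\[
\cR(T)\ge c\,\|\mathbf 1_d\|\sqrt{\frac{m\ln(1/\delta)+\kappa_q}{T}}.
\]
\end{theorem}

Corollary \ref{cor} follows from Theorems \ref{th:main} and \ref{th:lower}, because $m\kappa_q^{5/2}/T\le\sqrt{m/T}$ when $T\ge m\kappa_q^5$.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $G=\nu\psi$ with $\nu=\sqrt{2n/\kappa}$. Then $G^*(0)\le0$ and $\|y\|\le G^*(y)+\nu\kappa$. By \eqref{eq:smooth},
\[
\Big\|\sum_t\xi_t\Big\|\le\nu\kappa+\frac{2n}{\nu}+\sum_t\nabla G^*\Big(\sum_{t'<t}\xi_{t'}\Big)\cdot\xi_t.
\]
By Azuma's inequality, the last sum is at most $2\sqrt{2nx}$ with probability at least $1-e^{-x}$. Finally, $2\sqrt{2n\kappa}+2\sqrt{2nx}\le4\sqrt{n(\kappa+x)}$.
\end{proof}

\section{The estimates}\label{app:block}

Fix an arm. In this appendix $v$ is a sample from it, and $V=\Ex v$.

\subsection{Queries of small variance}

Let $\mathcal U_\sigma=\{u:\|u\|_*\le2,\ \mathrm{Var}(u\cdot v)\le\sigma^2\}$. An \emph{analyst} asks queries $u_1,\dots,u_k\in\mathcal U_\sigma$, each chosen using the earlier answers and independent randomness. An analyst who stops early is padded with zero queries.

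The \emph{basic mechanism} holds $N$ samples $v_1,\dots,v_N$, where $N\sigma^2\ge16\sqrt k$. Its answer $o_j$ to $u_j$ is $\frac1N\sum_lu_j\cdot v_l$ plus independent centered Gaussian noise of standard deviation
\[
\alpha=\sigma k^{1/4}/\sqrt N.
\]
The next lemma is a version of the main theorem of \cite{FS}.

\begin{lemma}\label{lem:basic}
For every analyst and every $j$, $\Ex|o_j-u_j\cdot V|\le5\alpha$.
\end{lemma}

\begin{proof}
Condition on the analyst's randomness. Let $\Pi$ be the transcript, and let $I$ be its mutual information with the sample. Put $\phi_j(v)=u_j\cdot(v-V)\in[-4,4]$.

The samples are independent, so $I\le\sum_lI(v_l;\Pi\mid v_{-l})$. The $l$th term is at most the expected KL divergence between the law of $\Pi$ given the sample and its law when $v_l$ is replaced by $V$. By the chain rule and the formula for the divergence between Gaussians,
\begin{equation}\label{eq:info}
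I\le\frac{1}{2N^2\alpha^2}\sum_{j=1}^k\Ex\sum_l\phi_j(v_l)^2<\infty.
\end{equation}

For a bounded function $W$ of the transcript and the sample, the Donsker--Varadhan inequality states that $\Ex W\le I+\ln\Ex'e^W$. Here $\Ex'$ draws the transcript and the sample independently.

Take $W=\frac1{16}\sum_l\phi_j(v_l)^2$. Since $e^x\le1+2x$ on $[0,1]$, we get $\Ex\sum_l\phi_j(v_l)^2\le16I+2N\sigma^2$. Substituting in \eqref{eq:info},
\[
I\le\frac{8\sqrt k}{N\sigma^2}\,I+\sqrt k\le\frac I2+\sqrt k,
\]
so $I\le2\sqrt k$.

Next take $W=\eta|\sum_l\phi_j(v_l)|$ with $\eta=k^{1/4}/(\sigma\sqrt N)\le1/4$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\ln\Ex'e^W\le\ln2+N\eta^2\sigma^2\le2\sqrt k$. Therefore $\Ex|\frac1N\sum_l\phi_j(v_l)|\le4\sqrt k/(N\eta)=4\alpha$. The Gaussian noise adds at most $\alpha$.
\end{proof}

We amplify the confidence by repetition. For $\ell\ge2$, the \emph{median mechanism} runs $2\ell-1$ copies of the basic mechanism on disjoint samples. It sends each query to all copies and returns the median $\tilde o_j$ of their answers.

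\begin{lemma}\label{lem:median}
For every analyst, $\Ex\max_{j\le k}\big(|\tilde o_j-u_j\cdot V|-60\alpha\big)_+\le60k\alpha\,3^{-\ell}$.
\end{lemma}

\begin{proof}
Fix $j$ and $x>0$. Say that a copy fails if its $j$th answer has error greater than $x\alpha$. The copies share an analyst, so their failures need not be independent. We claim that any $\ell$ given copies still all fail with probability at most $(5/x)^\ell$.

For a partial transcript $\Pi$ of one copy, define $\pi(\Pi)$ by backward induction. At length $j$ it is the indicator of failure. At a smaller length it is the supremum, over the next query in $\mathcal U_\sigma$, of the conditional expectation of $\pi$ after the answer. The answers have positive continuous densities, so these functions are lower semicontinuous and the suprema may be taken over a countable set. Thus $\pi(\emptyset)$ is the supremum of the failure probability over all analysts. It is at most $5/x$ by Lemma \ref{lem:basic}.

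Condition on the analyst's randomness. The likelihood of the joint transcript factorizes over the copies. Given that transcript, the samples of the copies are therefore independent, and each is distributed as it is given its own transcript. So the next answers are conditionally independent, and the product of $\pi$ over the $\ell$ copies is a supermartingale. This proves the claim.

If the median has error greater than $x\alpha$, at least $\ell$ copies fail. This has probability at most $\binom{2\ell-1}{\ell}(5/x)^\ell\le(20/x)^\ell$. Integrate over $x\ge60$ and sum over $j$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}

We drop the subscript $\beta$, except on the seminorm. Let $\zeta^0=(\|A-V\|-\rad)_+$. Lemma \ref{lem:conc} gives $\Pr(\zeta^0>4\sqrt{x/n})\le e^{-\gamma_n-x}$ for $x\ge0$. Hence $\Ex\zeta^0\le4e^{-\gamma_n}/\sqrt n$. For a plain block, $\zeta=\zeta^0$ has both properties.

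Assume now that the block is refined, so $n\ge C_0\kappa^4$ and $\gamma_n\le\kappa$. Note that $K\le8^{\bar s}\le16\kappa^2$.

\paragraph{Links.} After updating the anchors for a direction $\theta$, put $a_0=0$ and $a_{\bar s}=\theta$. Then $|\theta-a_s|_\beta\le2^{-s}$ for $0\le s\le\bar s$. The \emph{links} $u_s=a_s-a_{s-1}$ satisfy
\[
\theta=\sum_{s=1}^{\bar s}u_s,\qquad \|u_s\|_*\le2,\qquad |u_s|_\beta\le3\cdot2^{-s}.
\]

Let $D=\sup_{\|u\|_*\le2}\big(\Ex(u\cdot v)^2-|u|_\beta^2\big)$. The square is $4$-Lipschitz on $[-2,2]$. With independent signs $\varepsilon_l$, symmetrization, the contraction inequality and Lemma \ref{lem:conc} give
\[
\Ex D\le\frac{16}{n}\,\Ex\Big\|\sum_l\varepsilon_ly_l\Big\|\le C\sqrt{\kappa/n}.
\]
Changing one $y_l$ changes $D$ by at most $4/n$. By the bounded differences inequality, $D\le C\sqrt{\kappa/n}$ with probability at least $1-e^{-2\kappa}$.

We have $4^{\bar s}\le7\kappa^{4/3}$ and $\sqrt{\kappa/n}\le C_0^{-1/2}\kappa^{-3/2}$. So for large $C_0$, the event $\mathcal G=\{D\le4^{-\bar s}\}$ has probability at least $1-e^{-2\kappa}$. It depends only on the public half. On $\mathcal G$, every value that link $s$ ever takes lies in $\mathcal U_{\sigma_s}$, where $\sigma_s=4\cdot2^{-s}$.

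\paragraph{Construction.} For each pair $1\le s\le h\le\bar s$, set up a median mechanism on its own part of the private half, with parameters
\[
\sigma=\sigma_s,\qquad k=8^h,\qquad \ell=\ell_h=\lceil2\gamma_n\rceil+3h,\qquad N=N_h=\lfloor n/(4h^3\ell_h)\rfloor.
\]
Together they use at most $\sum_h2h\ell_hN_h\le\sum_hn/(2h^2)\le n$ samples.

Since $\ell_h\le6h\gamma_n\le6h\kappa$ and $h\le\bar s=O(\log(2\kappa))$, for large $C_0$ we have
\[
N_h\ge\frac{n}{48h^4\gamma_n}\ge28\kappa^{7/3}\ge4^{\bar s}8^{\bar s/2}.
\]
So the condition $N\sigma^2\ge16\sqrt k$ holds. The noise level of mechanism $(s,h)$ satisfies
\begin{equation}\label{eq:alpha}
\alpha_{s,h}\le28\,h^2\,2^{3h/4-s}\sqrt{\gamma_n/n}.
\end{equation}

Link $s$ is queried for the first direction, and again whenever one of its endpoints changes. Its $j$th query goes to mechanism $(s,h)$, where $h$ is the least integer with $h\ge s$ and $8^h\ge j$. Since $j\le K\le8^{\bar s}$, this mechanism exists, and it receives at most $8^h$ queries.

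For a direction $\theta$, let $E'$ be the sum of the latest answers for the $\bar s$ links. Let $E$ be the point nearest to $E'$ in the interval $[\theta\cdot A-\rad,\ \theta\cdot A+\rad]$. The block returns $U=E+w$.

\paragraph{Error.} The number $\theta\cdot V$ is within $\zeta^0$ of that interval. Hence
\begin{equation}\label{eq:clip}
|E-\theta\cdot V|\le\min\{|E'-\theta\cdot V|,\ 2\,\rad\}+\zeta^0.
\end{equation}

For each mechanism $(s,h)$, take the largest value of $(\text{absolute error}-60\alpha_{s,h})_+$ over its answers, or $0$ if it is never used. Let $\zeta^1$ be the sum of these values. To bound one of them, condition on a public half in $\mathcal G$, and on the samples and noise of all the other mechanisms. Everything outside mechanism $(s,h)$ is then an analyst for it. By Lemma \ref{lem:median} and \eqref{eq:alpha},
\[
\Ex[\zeta^1\mathbf 1_{\mathcal G}]\le\sum_{s\le h}60\cdot8^h\alpha_{s,h}3^{-\ell_h}
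\le C\,9^{-\gamma_n}\sqrt{\frac{\gamma_n}{n}}\sum_{h\ge1}h^3\Big(\frac{8\cdot2^{3/4}}{27}\Big)^h\le\frac{Ce^{-\gamma_n}}{\sqrt n}.
\]

Suppose link $s$ has been queried $j_s$ times, most recently at level $h_s=s+u$. Minimality of $h_s$ gives $8^u\le1+8^{1-s}j_s$. Therefore
\[
h_s^2\,2^{3h_s/4-s}\le s^22^{-s/4}\,(1+u)^22^{3u/4}\le Cs^{-2}8^u\le Cs^{-2}(1+8^{-s}j_s).
\]
The decay in $s$ is where we use that the error in Lemma \ref{lem:basic} grows only as $k^{1/4}$.

For $s<\bar s$ we have $j_s\le1+J_s+J_{s-1}$, with $J_0=0$. For the last link, $j_{\bar s}\le8^{\bar s}$. Summing over the links and using \eqref{eq:alpha},
\[
|E'-\theta\cdot V|\le\sum_s60\,\alpha_{s,h_s}+\zeta^1\le C\sqrt{\gamma_n/n}\,(1+M)+\zeta^1\le w+\zeta^1,
\]
provided $C_1$ is large enough.

Finally, let $\zeta=\zeta^0+\zeta^1\mathbf 1_{\mathcal G}+2\,\rad\,\mathbf 1_{\mathcal G^c}$. Property 1 holds because $\zeta\ge\zeta^0$. By \eqref{eq:clip}, $|E-\theta\cdot V|\le w+\zeta$ for every direction, which is property 2. Since $\gamma_n\le\kappa$, the last term of $\zeta$ has expectation at most $Ce^{-2\kappa}\sqrt{\kappa/n}\le Ce^{-\gamma_n}/\sqrt n$. So $\Ex\zeta\le C_1e^{-\gamma_n}/\sqrt n$ for large enough $C_1$. \qed

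\section{The lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Here $\rho=\|\mathbf 1_d\|=d^{1/q}$. We prove the bound $c\rho\sqrt{(\kappa_q+\ln(1/\delta))/T}$ for all $m$, and the bound $c\rho\sqrt{m\ln(1/\delta)/T}$ for $m\ge512$. Together they imply the theorem.

\emph{Sampling error.} Let $g=\min\{d,\lfloor e^q\rfloor\}$, and split the coordinates into $g$ groups of size at least $d/(2g)$. All arms are identical. A pull draws an independent fair bit for each group and copies it to the coordinates of that group. Let $S=\{\frac12\mathbf 1_d\}$, and let $f$ be constant. If $\bar r_j$ is the average bit of group $j$, then
\[
\areg_2(T)\ge\frac{\rho}{2e}\max_j|\bar r_j-\tfrac12|.
\]
The standard lower bound on binomial tails (see \cite{MS}) states that $\Pr(|\bar r_j-\frac12|\ge c\sqrt{x/T})\ge e^{-x}$ for $1\le x\le T$. Take $x=\ln(g/(4\delta))$. It lies in this range and is at least $c(\kappa_q+\ln(1/\delta))$. Some group then deviates by $c\sqrt{x/T}$ with probability at least $1-e^{-4\delta}>\delta$.

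\emph{Exploration.} Let $m\ge512$ and $\Delta^2=m\ln(1/\delta)/(64T)$, so that $\Delta\le1/8$. Each outcome is a Bernoulli variable times $\mathbf 1_d$. Let $S=\mathbb R^d$, and let $f$ be the average of the coordinates. Then $L=1/\rho$, and other values of $L$ follow by scaling $f$.

Under $P_0$, arm $1$ has mean $\frac12+\Delta$ and the other arms have mean $\frac12$. Some arm $i\ne1$ is pulled at most $2T/m$ times in expectation under $P_0$. Under $P_1$, its mean is raised to $\frac12+2\Delta$. Then
\[
\mathrm{KL}(P_0\|P_1)\le\frac{2T}{m}\cdot16\Delta^2=\tfrac12\ln(1/\delta).
\]

Suppose that $\areg_1(T)\le\Delta/4$ with probability at least $1-\delta$ under both laws. By the Azuma--Hoeffding inequality, the average reward exceeds the average mean of the pulled arms by $\Delta/4$ or more with probability at most $e^{-T\Delta^2/8}\le\delta$.

Let $\mathcal E$ be the event that arm $1$ is pulled at least $T/2$ times. The average mean of the pulled arms is at least $\Delta/2$ below the best mean on $\mathcal E^c$ under $P_0$, and on $\mathcal E$ under $P_1$. Hence $P_0(\mathcal E^c)+P_1(\mathcal E)\le4\delta$. The Bretagnolle--Huber inequality \cite{LS} bounds this sum below by $\frac12e^{-\mathrm{KL}(P_0\|P_1)}\ge\frac12\sqrt\delta$. This contradicts $\delta<1/64$. So on one of the two instances, $\cR(T)>\rho\Delta/4$ with probability greater than $\delta$.
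\end{proof}

\end{document}
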